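\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newenvironment{tbox}{\begin{tcolorbox}[arc=0pt,boxrule=1pt,colback=white]}{\end{tcolorbox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Duels}{\textnormal{\textsc{Duels}}}

\title{A Short Proof of the Tight Regret Bounds for\\ Single-pass Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang [ICML'23] proved that the optimal expected regret for single-pass streaming multi-armed bandits with $K$ arms and $T\ge K$ trials is $\Theta(K^{1/3}T^{2/3})$. The lower bound holds for a memory of $K/20$ arms, even under random arrival order, and rests on a separate sample complexity theorem. The upper bound stores $\lceil\log^*K\rceil+1$ arms and rests on a multi-level algorithm for finding an $\eps$-best arm.

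We give short proofs of both bounds that import nothing beyond the Chernoff bound. The lower bound comes from one use of $\ln z\le z-1$. For the upper bound, each arriving arm plays a duel against a \emph{single} stored arm. A geometric series bounds the cost of the duels, and a potential function bounds the gap of the final winner. The same two estimates give regret $O(K^{1/3}T^{2/3}\log^{1/3}(3/\delta))$ with probability $1-\delta$.
\end{abstract}

\section{Introduction}

In the streaming model of multi-armed bandits (MABs) \cite{AW20}, the $K$ arms are presented one at a time, and the learner has room for only a few of them. In a single pass, this creates a dilemma. Careful testing of the early arms is wasteful if an excellent arm comes later, while hasty testing may lose the best arm for good. As a result, the regret over $T$ trials grows like $T^{2/3}$ instead of $T^{1/2}$ \cite{MPK21,AKP22}.

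The main result of Wang \cite[Theorems 1 and 3]{Wan23} is that the optimal expected regret is $\Theta(K^{1/3}T^{2/3})$. Both directions draw on substantial results about pure exploration. The lower bound invokes the arm-trapping theorem of \cite{AW22}. The upper bound takes a tournament with about $\log^*K$ levels and tower-type parameters from \cite{AW20,MPK21}, imports its sample complexity, proves a tail bound level by level, and converts that tail bound into expected regret.

\paragraph{Our Contributions.}
We prove both directions from scratch, for all $T\ge K\ge2$.
\begin{itemize}
\item With a memory of $K/20$ arms, the expected regret is at least $K^{1/3}T^{2/3}/200$, also for random arrival order (Theorem~\ref{thm:lb}).
\item With a memory of one arm, expected regret $162\,K^{1/3}T^{2/3}$ is achievable for every arrival order (Theorem~\ref{thm:exp}).
\end{itemize}
The second statement is stronger than the original, as \cite{Wan23} left open whether constant memory suffices. Along the way we recover, up to a constant factor, the probabilistic bound of that paper (Theorem~\ref{thm:prob}).

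\paragraph{Where the simplification comes from.}
Our algorithm keeps one arm, the \emph{king}. A challenger must beat the king by a margin in a series of rounds of growing length, and the series is longer when the king has reigned longer. Two choices make the analysis short.

First, the margin \emph{decreases} from round to round. A challenger that loses late has passed a harder test and then failed an easier one, which is unlikely whatever its mean. Hence long duels are almost always wins, and a win can be charged to the reign that it ends.

Second, the king is \emph{sampled afresh} in each round, so no estimate is carried from one duel to the next. The whole state is the king and the length $j$ of its reign. We show that an exponential of $(\text{the king's gap})/\eps+1/j$ is a supermartingale. The analysis can then start when the best arm arrives, and it needs no union bound over arms, levels or reigns.

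In the lower bound, we compare the instances directly instead of passing through an identification problem. Each hard instance has just one special arm, so random order needs no separate argument.

\subsection{Related Work}

The closest algorithm is the $\eps$-best arm algorithm of Jin, Huang, Tang and Xiao \cite{JHTX21}. From it we take the single stored arm, the geometrically growing rounds, and the counter that is reset at each replacement. That algorithm compares challengers with a frozen estimate and uses a random margin. Its correctness proof, in the corrected version, groups the arms by gap and tracks the estimation errors over successive replacements. It never pulls the stored arm again during the stream, a feature that the regret problem does not require and that we give up. Duels with a king, paid for by earlier challengers, go back to Assadi and Wang \cite{AW20}; see also \cite{FOP20} for sequential selection under random order. The use of falling thresholds to make late rejections rare is an idea from the biased coin algorithm of Grossman and Moshkovitz \cite{GM16}, and geometric accuracy schedules are familiar from median elimination \cite{EMM02}. What we add is this combination and its potential function analysis.

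The two scenarios in our lower bound are those of \cite{MPK21,Wan23}, and changing the mean of one arm in an otherwise fair instance is the classical method of \cite{ACFS02}. Li, Zhang, Wang and Li \cite{LZWL23} obtained the lower bound for $o(K)$ memory concurrently with \cite{Wan23}, using a strong data processing inequality and Fano's inequality. Closer to our proof are the likelihood argument of He, Ye and Zhang \cite{HYZ25} and the KL-divergence argument of Chen, He and Zhang \cite{CHZ25} for retaining the best arm. Section~\ref{sec:lb} is a streamlined argument of the same kind.

The results of \cite{HYZ25} cover all memory sizes and multiple passes, which we do not. The general theorems in its arXiv version assume $T\ge K^2$ or more, and are tight up to logarithmic factors. The single-pass case is quoted in \cite{YZZ25} as tight for every memory size, so we claim no priority for the statement of Theorem~\ref{thm:exp}. Our subject is the proof.

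\subsection{Preliminaries}

\paragraph{Streaming model.}
Arms $1,\dots,K$ arrive in an order fixed before the algorithm starts, and are identified only by their positions. Each pull of arm $i$ returns an independent reward $X$ with unknown mean $\mu_i\in[0,1]$. Rewards are sub-Gaussian, normalized so that $\E[e^{s(X-\mu_i)}]\le e^{s^2/2}$ for all real $s$. This includes all rewards in $[0,1]$. The algorithm may pull the arriving arm and any stored arm. A past arm that is not in memory can never be pulled again. As in \cite{Wan23}, the \emph{memory} counts the stored arms and excludes the arriving one.

\paragraph{Regret.}
Let $\mu^*=\max_i\mu_i$. If the algorithm pulls arms $A_1,\dots,A_T$, its regret is $R_T=\sum_{t=1}^T(\mu^*-\mu_{A_t})$. We assume $T\ge K\ge 2$ throughout, and write
\[
U:=K^{1/3}T^{2/3}\le T .
\]
The form of the Chernoff bound that we use is recalled in Appendix~\ref{app:tech}.

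\section{The Regret Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
For all $T\ge K\ge2$, there is a distribution over Bernoulli instances on which every single-pass algorithm, possibly randomized, with a memory of at most $K/20$ arms has
\[
\E[R_T]\ge \tfrac1{200}\,K^{1/3}T^{2/3}.
\]
Under this distribution the arms arrive in uniformly random order.
\end{theorem}

\begin{tbox}
\textbf{The hard distribution.} Let $\Delta=\frac14(K/T)^{1/3}$.
\begin{enumerate}
\item Place a \emph{special} arm at a uniformly random position. All other arms have mean $\frac12$.
\item By an independent fair coin, give the special arm mean $1$ or mean $\frac12+\Delta$.
\end{enumerate}
\end{tbox}

Fix an algorithm and let $n=\lfloor K/2\rfloor$. The \emph{first phase} lasts until arm $n+1$ arrives or the $T$ trials run out. Let $N_i$ be the number of pulls of arm $i$ in this phase, and let $\tau=\sum_{i\le n}N_i$. Let $P_0$ be the law of the history of the phase, including the algorithm's random seed, when the first $n$ arms all have mean $\frac12$. For $i\le n$, let $P_i$ be its law when arm $i$ is changed to have mean $\frac12+\Delta$. The next lemma is a special case of the Donsker--Varadhan inequality, which we prove directly.

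\begin{lemma}\label{lem:change}
For every $i\le n$ and every event $B$ determined by the first phase,
\[
P_i(B)\ge\tfrac23P_0(B)-4\Delta^2\,\E_0[N_i].
\]
\end{lemma}
\begin{proof}
The likelihood ratio $\Lambda=dP_i/dP_0$ has one factor $1\pm2\Delta$ for each pull of arm $i$. Under $P_0$, the two signs are equally likely given the past. Since $4\Delta^2\le\frac14$,
\[
\E_0[\ln\Lambda]=\tfrac12\ln(1-4\Delta^2)\,\E_0[N_i]\ge-4\Delta^2\,\E_0[N_i].
\]
Apply $\ln z\le z-1$ to $z=(1+\mathbf 1_B)\Lambda$ and take expectations under $P_0$. This gives $P_0(B)\ln2+\E_0[\ln\Lambda]\le P_i(B)$, and $\ln 2>\frac23$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We distinguish two cases by the value of $\E_0[\tau]$.

\medskip\noindent\textbf{Case A: $\E_0[\tau]\ge U/8$.}
With probability at least $\frac14$, the special arm has mean $1$ and comes after position $n$. The first phase then has law $P_0$, and each of its pulls costs $\frac12$. Hence $\E[R_T]\ge\frac14\cdot\frac12\cdot\frac U8=\frac U{64}$.

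\medskip\noindent\textbf{Case B: $\E_0[\tau]<U/8$.}
Let $B_i$ be the event that $\tau\le T/2$ and arm $i$ is not in memory when the phase ends. As $U\le T$, Markov's inequality gives $P_0(\tau\le T/2)\ge\frac34$. At least $n-K/20\ge K/4$ of the first $n$ arms are not in memory at that time, so $\sum_{i\le n}P_0(B_i)\ge 3K/16$. Summing Lemma~\ref{lem:change} over $i$, with $4\Delta^2=K/(4U)$, yields
\[
\sum_{i\le n}P_i(B_i)\ge\frac23\cdot\frac{3K}{16}-\frac K{4U}\cdot\frac U8=\frac{3K}{32}.
\]
The instance in which arm $i$ has mean $\frac12+\Delta$ is drawn with probability $\frac1{2K}$. On that instance, $B_i$ forces regret at least $\Delta T/2=U/8$. Hence
\[
\E[R_T]\ge\frac1{2K}\cdot\frac{3K}{32}\cdot\frac U8=\frac{3U}{512}>\frac U{200}.\qedhere
\]
\end{proof}

\section{The Probabilistic Regret Upper Bound}\label{sec:prob}

This section presents the algorithm and the two lemmas behind both upper bounds. Their first consequence is the following.

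\begin{theorem}\label{thm:prob}
For all $T\ge K\ge 2$ and $\delta\in(0,1)$, there is a single-pass algorithm with a memory of one arm that, on every instance, satisfies
\[
R_T\le163\,K^{1/3}T^{2/3}\ln^{1/3}(3/\delta)
\]
with probability at least $1-\delta$.
\end{theorem}

The parameter $\lambda$ below only controls the failure probability. For expected regret, one may read $\lambda=1$ throughout.

\begin{tbox}
\textbf{Algorithm} \Duels, with parameters $\eps\in(0,1]$ and $\lambda\ge1$.

\smallskip
Let $L=\lceil4\lambda/\eps^2\rceil$ and $\theta_r=2+8\cdot2^{-r}$. Store the first arm as the \emph{king} and set $j=1$. Each later arm is a \emph{challenger}, and plays the following rounds $r=0,1,2,\dots$ until it loses or wins.
\begin{enumerate}
\item Pull the challenger and the king $8^rL$ times each. Using only these pulls, let
\[
D_r=(\text{challenger's average}-\text{king's average})/\eps .
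\]
\item If $D_r<\theta_r$, the challenger \emph{loses}: discard it and set $j\leftarrow j+1$.
\item Otherwise, if $8^r\ge j$, the challenger \emph{wins}: it replaces the king, and $j\leftarrow1$.
\end{enumerate}
When the stream ends, return the king.
\end{tbox}

To minimize regret, we run \Duels{} and spend all remaining trials on the returned arm, stopping early if the $T$ trials run out. In the analysis we let \Duels{} run to completion. Let $N$ be its number of pulls, let $G=(\mu^*-\mu_{\rm king})/\eps$ be the scaled gap of the current king, and let $G_{\rm end}$ be the final value of $G$. Each pull costs at most $1$, so whether or not we stop early,
\begin{equation}\label{eq:regret}
R_T\le N+\eps T\,G_{\rm end}.
\end{equation}

When discussing a single duel, we condition on everything before it and put $d=(\mu_{\rm challenger}-\mu_{\rm king})/\eps$. We regard $D_r$ as drawn for every $r$, even if round $r$ is not played. The Chernoff bound gives, for all $x\ge0$,
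\begin{equation}\label{eq:tail}
\Pr(D_r\ge d+x)\le e^{-\lambda8^rx^2}
\qquad\text{and}\qquad
\Pr(D_r\le d-x)\le e^{-\lambda8^rx^2}.
\end{equation}

\subsection{The number of arm pulls}

\begin{lemma}\label{lem:pulls}
We have $\E[N]\le150\lambda K/\eps^2$ and $\Pr(N>150\lambda K/\eps^2)\le e^{-\lambda}$.
\end{lemma}
\begin{proof}
A duel that ends in round $r$ uses $2L(1+8+\dots+8^r)\le3\cdot8^rL$ pulls. A win at counter value $j$ has $8^r<8j$, so it uses at most $24jL$ pulls. Here $j$ is the number of duels since the previous win (or the start), including the present one. These values of $j$ sum to at most $K$, so all wins together use at most $24KL$ pulls. The losses in round $0$ use at most $3KL$. Thus
\[
N\le(27K+3W)L,
\]
where $W$ is the sum of $8^r$ over all duels lost in a round $r\ge1$.

A loss in round $r\ge1$ requires both $D_{r-1}\ge\theta_{r-1}$ and $D_r<\theta_r$. If $d$ lies below the midpoint of the two thresholds, the first event is a deviation from $d$ of at least $(\theta_{r-1}-\theta_r)/2=4\cdot2^{-r}$. Otherwise the second event is. So for every $d$, by \eqref{eq:tail}, this loss has probability at most
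\[
\exp\bigl(-\lambda8^{r-1}\cdot16\cdot4^{-r}\bigr)=e^{-\lambda2^{r+1}}\le e^{-4\lambda r}.
\]
Since $8e^{-4\lambda}\le e^{-\lambda}/2$, we get $\E[W]\le K\sum_{r\ge1}(8e^{-4\lambda})^r\le Ke^{-\lambda}$. In particular $\E[W]\le K$, and $\Pr(W>K)\le e^{-\lambda}$ by Markov's inequality. Both claims now follow from $30KL\le150\lambda K/\eps^2$.
\end{proof}

\subsection{The gap of the returned arm}

\begin{lemma}\label{lem:gap}
We have $\E[e^{\lambda G_{\rm end}}]\le e^{12\lambda}$.
\end{lemma}
\begin{proof}
Define the potential $\Phi=e^{\lambda(G+1/j)}\ge e^{\lambda G}$, and fix a best arm. It suffices to show that no duel increases $\Phi$ in expectation, and that $\E[\Phi]\le e^{12\lambda}$ just after the best arm has been processed.

\medskip\noindent\textbf{An arbitrary duel.}
Let $p$ be the probability of a win, and put $y=1-d$ and $a=\frac1{j(j+1)}$. A loss changes $G+1/j$ by $-a$. A win changes it by $y-1/j\le y-a$. So in expectation, $\Phi$ is multiplied by at most
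\[
e^{-\lambda a}\bigl(1-p+pe^{\lambda y}\bigr).
\]
If $y\le0$, this is at most $1$. Suppose $y>0$. A win requires $D_r\ge2=d+(1+y)$ for the least $r$ with $8^r\ge j$. By \eqref{eq:tail},
\[
pe^{\lambda y}\le e^{-\lambda j(1+y)^2+\lambda y}\le e^{-j}\le a,
\]
where the last step uses $e^j\ge j(j+1)$ for integers $j\ge1$. The multiplier is therefore at most $e^{-\lambda a}(1+a)\le1$.

\medskip\noindent\textbf{The duel of the best arm.}
Since $1/j\le1$, it is enough to show that $\E[e^{\lambda G}]\le e^{11\lambda}$ once the best arm has been processed. If it is the first arm, then $G=0$. Otherwise its duel leaves $G=0$ after a win and $G=d$ after a loss, so we may assume $d=10+x$ with $x>1$. Every threshold is at most $10$. By \eqref{eq:tail}, the probability of a loss is at most
\[
\sum_{r\ge0}e^{-\lambda8^rx^2}\le\sum_{k\ge1}e^{-k\lambda x}\le2e^{-\lambda x}.
\]
Hence $\E[e^{\lambda G}]\le1+2e^{-\lambda x}e^{\lambda d}=1+2e^{10\lambda}\le e^{11\lambda}$.
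\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Take $\lambda=\ln(3/\delta)>1$ and $\eps=(\lambda K/T)^{1/3}$. The claim is that $R_T\le163\eps T$, which is trivial if $\eps>1$. Otherwise run \Duels. By Lemma~\ref{lem:pulls}, $N\le150\eps T$ except with probability $e^{-\lambda}$. By Lemma~\ref{lem:gap} and Markov's inequality, $G_{\rm end}\le13$ except with probability $e^{-\lambda}$. Since $2e^{-\lambda}<\delta$, the claim follows from \eqref{eq:regret}.
\end{proof}

\begin{remark}
The probabilistic bound of \cite[Theorem 2]{Wan23} is stated with the factor $2\log(1/\delta)+1$, derived from a sample bound that is quoted there only in $O(\cdot)$ form. We do not reproduce that numerical constant. Theorem~\ref{thm:prob} implies the bound up to an absolute constant, and has a milder dependence on $\delta$.
\end{remark}

\section{The Expected Regret Upper Bound}

Lemma~\ref{lem:gap} already controls the runs in which the returned arm is poor, so the expected regret needs no separate analysis of failures.

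\begin{theorem}\label{thm:exp}
For all $T\ge K\ge2$, there is a deterministic single-pass algorithm with a memory of one arm that, on every instance, satisfies
\[
\E[R_T]\le162\,K^{1/3}T^{2/3}.
\]
\end{theorem}
\begin{proof}
Run \Duels{} with $\lambda=1$ and $\eps=(K/T)^{1/3}$, so that $K/\eps^2=\eps T=U$. Lemma~\ref{lem:pulls} gives $\E[N]\le150U$. Lemma~\ref{lem:gap} and Jensen's inequality give $\E[G_{\rm end}]\le12$. By \eqref{eq:regret}, $\E[R_T]\le150U+12U$.
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:lb} and~\ref{thm:exp} show that the optimal single-pass expected regret is $\Theta(K^{1/3}T^{2/3})$ for every $T\ge K$ and every memory between $1$ and $K/20$ arms, under both worst-case and random order. This contains the main result of \cite{Wan23}. We chose the constants to keep the calculations short, and we make no claim about empirical performance. A natural next question is whether the same potential function also shortens the multi-pass analyses of \cite{AKP22,HYZ25}.

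\appendix
\section{Technical Preliminaries}\label{app:tech}

\begin{proposition}[Chernoff bound]
Let $Z_1,\dots,Z_m$ be independent, with $\E[e^{sZ_i}]\le e^{s^2/2}$ for all real $s$. Then $\Pr(\sum_iZ_i\ge t)\le e^{-t^2/(2m)}$ for every $t\ge0$.
\end{proposition}

This is Markov's inequality for $\exp(\frac tm\sum_iZ_i)$. To obtain \eqref{eq:tail}, note that each of $\pm8^rL\eps(D_r-d)$ is a sum of $m=2\cdot8^rL$ such variables. With $t=8^rL\eps x$, we have $t^2/(2m)=8^rL\eps^2x^2/4\ge\lambda8^rx^2$.

\end{document}
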